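# Matrix Compression with Entrywise Guarantees: The Price of Low Rank and Low Precision Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix with entries in $[-1,1]$ can be stored to accuracy $\epsilon$ in every entry using about $\log_2(1/\epsilon)$ bits per entry. If it is $N\times N$ and has rank $k$, it has only about $2kN$ parameters. We ask whether $O(\log(1/\epsilon))$ bits per parameter then suffice, and whether low precision factors $\mathbf A\approx\mathbf{LR}$ can attain this budget. The first answer is yes: we give a code that uses $\log_2(1/\epsilon)+O(1)$ bits per parameter for all dimensions, ranks and spectra. The second answer is no. For small $\epsilon$ and $N\ge k^{\ln k}$, the best quantized factorization needs $\Theta(\log(1/\epsilon)+\log\min\{k,\ln N\})$ bits per parameter in the worst case, however rank is traded against precision. The second term remains necessary when $\mathbf R$ is stored exactly and free of charge. Low rank and low precision factorization is therefore suboptimal for entrywise error, by a factor that reaches order $\log k$.

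## 1 Introduction

Low rank and low precision are two basic ways to reduce the memory occupied by a matrix. Saha, Srivastava and Pilanci [1] combine them. Their LPLR algorithm approximates $\mathbf A\in\mathbb R^{n\times d}$ by $\mathbf{LR}$, where $\mathbf L\in\mathbb R^{n\times m}$ and $\mathbf R\in\mathbb R^{m\times d}$ have few bits per entry. One of their two regimes consists of matrices with bounded entries, such as images. There they compare the factorization with naïve quantization, which rounds each entry separately, using the Frobenius norm.

Naïve quantization has an advantage that this norm does not record: *every* entry is accurate, at a precision independent of the size of the matrix. We ask whether this guarantee can be kept while exploiting low rank.

The answer depends on the format. Bounded matrices of rank $k$ can be described with a dimension-free number of bits per parameter, but quantized factors need more. Because a short description exists, the second fact cannot be proved by counting matrices. It comes from the linearity of the map that turns a stored row of $\mathbf L$ into a row of the approximation.

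### 1.1 Related Works

**Quantized factorizations:** LPLR was extended to language model weights in [2]. Lower bounds are known for quantized matrix multiplication [3], dithered products [4], and low precision plus low rank decompositions [5]. All of these concern squared error. Entrywise approximation by unquantized low rank matrices is studied in [6, 7].

**Entrywise compression:** The closest work is by Alon and Klartag [8], who determine the number of bits needed to store all inner products of vectors in the Euclidean unit ball. By John's theorem, a bounded matrix of rank $k$ is $\sqrt k$ times such a table of inner products. Their result thus gives $O(\log(\min\{k,\ln N\}/\epsilon))$ bits per parameter, the best earlier bound known to us. We remove the dimension term for general codes and prove it necessary for factorizations. Our upper bound also counts sign matrices of small approximate rank. The count for sign rank has an additional logarithm in the exponent [9].

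**Techniques:** The upper bound uses Vaaler's inequality [10] and the entropy method of discrepancy theory [11]. The lower bound borrows random hard instances from Gluskin [12], trees from the theory of Gaussian suprema [13], and energy decrement from weak regularity [14]. Extracting the linear part of a function of a Gaussian vector is the idea behind Pisier's $K$-convexity bound [15]. That bound loses a logarithm as large as the effect studied here, so we prove a substitute.

## 2 Proposed Algorithm

We first specify the formats being compared, and then describe the code.

### 2.1 Quantized factorizations

A $B$-bit uniform quantizer with dynamic range $R$ has $2^B$ equally spaced levels from $-R$ to $R$. Its dithered version rounds randomly to one of the two adjacent levels, without bias. As in [1], a **quantized factorization** is a product $\mathbf{LR}$ whose factors take values in uniform quantizers with $B$ and $B'$ bits. It costs $m(nB+dB')$ bits. The parameters $m,B,B'$ and both dynamic ranges may depend on $\mathbf A$ and are not charged for.

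Our lower bound allows more. It only requires the rows of $\mathbf L$ to lie in a finite **codebook** $\mathcal C\subset\mathbb R^m$ fixed in advance, at a cost of $\log_2|\mathcal C|$ bits per row. The matrix $\mathbf R$ may be any real matrix.

### 2.2 Proposed algorithm: the polytope code

Write $A_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in\mathbb R^k$. Every $x_i$ lies in the polytope $\{x:|\langle x,y_j\rangle|\le1\ \forall j\}$, and its permitted errors form an $\epsilon$-scaled copy of that polytope. A decoder that knew the polytope would need about $k\log_2(1/\epsilon)$ bits per row. The difficulty is that describing the polytope seems to require describing all the $y_j$ first.

We show that a small number of roughly specified constraints give a good enough replacement. The encoder and decoder share independent outputs of Alg. 1, and the encoder sends the index of the first one within $\epsilon$ of $\mathbf A$. The shared randomness is removed in App. C.

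> **Algorithm 1: Drawing a codeword**
>
> **Input:** $n,d,k$. Set $\rho=\max\{n,d\}/k$.
>
> 1. Draw $s\in\{0,1,\dots\}$ with probability $2^{-s-1}$. Independently draw $g_1,g_2,\ldots$ uniformly from the ball of radius $2\sqrt\rho$ in $\mathbb R^k$.
> 2. Form $P_s=\{x:\|x\|\le\sqrt k,\ |\langle x,g_a\rangle|\le1\text{ for }a\le s\}$.
> 3. Draw the $n$ rows of $\widehat{\mathbf X}$ independently and uniformly from $3P_s$.
> 4. Draw the $d$ rows of $\widehat{\mathbf Y}$ independently and uniformly from $3K$, where $K=\{y:\|\widehat{\mathbf X}y\|_\infty\le1\}$.
>
> **Output:** $\widehat{\mathbf X}\widehat{\mathbf Y}^\top$.

## 3 Approximation Error Analysis

Put $N=\max\{n,d\}$ and $\nu=\min\{k,\ln N\}$, with $N\ge3$.

**Assumption 3.1.** The matrix $\mathbf A$ belongs to
$$\mathcal A=\{\mathbf A\in[-1,1]^{n\times d}:\operatorname{rank}\mathbf A\le k\},\qquad 1\le k\le\min\{n,d\}.$$

Let $\mathsf H(\epsilon)$ be the base-2 logarithm of the least number of max-norm balls of radius $\epsilon$ that cover $\mathcal A$. This is the optimal bit-budget over all codes.

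**Theorem 3.2 (Unrestricted codes).** *For an absolute constant $C$ and all $0<\epsilon\le1/2$,*
$$kN\log_2(1/\epsilon)\le\mathsf H(\epsilon)\le k(n+d)\big(\log_2(1/\epsilon)+C\big).$$

**Theorem 3.3 (Quantized factorizations).** *Let $k\ge3$, $n=d=N\ge k^{\ln k}$ and $0<\epsilon\le10^{-4}$. The least budget with which every $\mathbf A\in\mathcal A$ has a quantized factorization satisfying $\|\mathbf A-\mathbf{LR}\|_{\max}\le\epsilon$ is*
$$\Theta\big(kN\log(\nu/\epsilon)\big),$$
*with absolute implied constants.*

The lower bound for general codebooks is Thm. F.3 in App. F. For $N\ge e^k$ and fixed $\epsilon$, the two budgets differ by a factor $\Theta(\log k)$.

**Remark 1.** Thm. F.3 permits any codebook of dimension $m\le k^2$. It covers floating point formats, lattice and trellis codes, and per-row scales whose bits are counted. Data-dependent column scales and rotations are covered because they can be absorbed in $\mathbf R$. The case $\mathcal C=\{\pm1\}^m$ has a geometric form: for large $k$, some subspace of $\ell_\infty$ of dimension at most $k$ has a unit ball that is not within $10^{-4}$ of the span of any $10^{-4}k\log_2k$ sign vectors.

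**Remark 2.** The number of $n\times d$ sign matrices within max-norm distance $1/3$ of a matrix of rank at most $k$ is $2^{\Theta(k(n+d))}$. Indeed, their approximants, multiplied by $3/4$, lie in $\mathcal A$ and are $1$-separated, so Thm. 3.2 gives the upper bound. Repeating $k$ arbitrary sign rows or columns gives the lower bound.

### 3.1 Analysis outline

For Thm. 3.2, we add a perturbed copy of a constraint $y_j$ whenever it cuts off a fraction of order $\rho^{-1/2}$ of the current body. Volume bounds stop this process after $O(k\sqrt\rho\log 2\rho)$ steps, which together cost $O(kN)$ bits. By log-concavity and the entropy method, all remaining constraints reduce the volume by at most a factor $32^k$.

For the lower bound in Thm. 3.3, the $x_i$ are sums along the paths of a random tree with $J\asymp\log\nu$ levels and geometrically decreasing increments. The $y_j$ are Gaussian. The argument has three steps.

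1. A column of $\mathbf R$ can depend nonlinearly on $y_j$. Taking its linear part gives a set $H\subset\mathbb R^k$ with $|H|\le|\mathcal C|$ that approximately contains points $x_i+e_i$.
2. The errors $e_i$ need not be small. However, the error matrix is bounded and has low rank, which forces them to be cheap to describe at most scales (Lemma E.2).
3. The random increments are not cheap to describe. So, around a typical row, the number of points of $H$ grows by a factor $2^k$ across a constant fraction of the scales. This gives $\log_2|\mathcal C|>kJ/4$.

### 3.2 Comparison with baselines

**Table 1.** Total bit-budgets in the regime of Thm. 3.3.

| Method | Error at most $\epsilon$ | Bit-budget |
|---|---|---|
| Naïve quantization | every entry | $\Theta(N^2\log(1/\epsilon))$ |
| Inner product sketch [8] | every entry | $O(kN\log(\nu/\epsilon))$ |
| Quantized factors (Prop. D.1) | root mean square | $O(kN\log(1/\epsilon))$ |
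| **Best quantized factors** (Thm. 3.3) | every entry | $\Theta(kN\log(\nu/\epsilon))$ |
| **Polytope code** (Thm. 3.2) | every entry | $\Theta(kN\log(1/\epsilon))$ |

**Average versus entrywise error:** Dithered factors achieve a dimension-free budget for root mean square error. A union bound converts this to an entrywise guarantee at the cost of the $\log\nu$ term. Thm. 3.3 shows that no better rounding rule removes that term.

**Refitting the right factor:** LPLR recomputes $\mathbf R$ after quantizing $\mathbf L$. The lower bound allows the best possible refit, including exact $\ell_\infty$ regression for each column.

## 4 Conclusions

Bounded low rank matrices can be compressed entrywise with a dimension-free number of bits per parameter. Low precision factors cannot achieve this, and we have determined their overhead up to constants for $N\ge k^{\ln k}$. The overhead is already incurred by the left factor alone.

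## References

[1] R. Saha, V. Srivastava, M. Pilanci. Matrix compression via randomized low rank and low precision factorization. NeurIPS, 2023.

[2] R. Saha, N. Sagan, V. Srivastava, A. Goldsmith, M. Pilanci. Compressing large language models using low rank and low precision decomposition. arXiv:2405.18886.

[3] O. Ordentlich, Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780.

[4] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, S. Seal. A nuclear-norm lower bound for dithered scalar quantization of matrix products. arXiv:2609.05641.

[5] S. Zhang, R. Saab. GPTQ-intrinsic LoRA: A near-optimal algorithm for low-precision quantization with low-rank adaptation. arXiv:2606.01412.

[6] M. Udell, A. Townsend. Why are big data matrices approximately low rank? SIAM J. Math. Data Sci., 2019.

[7] N. Gillis, Y. Shitov. Low-rank matrix approximation in the infinity norm. arXiv:1706.00078.

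[8] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017.

[9] N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. COLT, 2016.

[10] J. Vaaler. A geometric inequality with applications to linear forms. Pacific J. Math., 1979.

[11] J. Spencer. Six standard deviations suffice. Trans. AMS, 1985.

[12] E. Gluskin. Diameter of the Minkowski compactum is approximately equal to $n$. Funct. Anal. Appl., 1981.

[13] M. Talagrand. Regularity of Gaussian processes. Acta Math., 1987.

[14] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[15] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge, 1989.

[16] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. Combinatorica, 2007.

[17] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.

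## A Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\mathbf A\|_{\max}=\max_{ij}|A_{ij}|$. We write $\mathbb B(z,r)$ for a closed Euclidean ball and $\gamma$ for the standard Gaussian measure on $\mathbb R^k$. The symbol $\mathbb E_y$ denotes expectation under $\gamma$, while $\mathbb E_i$ and $\Pr_i$ refer to a uniformly random row index. The absolute constant $C$ may change between occurrences.

## B Preliminaries

We use $\operatorname{vol}\mathbb B(0,1)\le(2\pi e/k)^{k/2}$, and the fact that a subset of $\mathbb B(0,r)$ has a $\delta$-net of size at most $(1+2r/\delta)^k$. We also use the following known results.

**Lemma B.1 (Vaaler [10]).** *If $\mathbf M$ has $k$ independent columns, then*
$$\operatorname{vol}\{z:\|\mathbf Mz\|_\infty\le1\}\ge2^k\det(\mathbf M^\top\mathbf M)^{-1/2}\ge2^k(\|\mathbf M\|_F^2/k)^{-k/2}.$$

**Lemma B.2 (John factorization [16]).** *Every $\mathbf A\in\mathcal A$ has entries $\langle x_i,y_j\rangle$ with $x_i,y_j\in\mathbb R^k$ of norm at most $k^{1/4}$.*

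**Lemma B.3 (Kashin; see [15, 17]).** *With probability at least $2/3$, a uniformly random $k$-dimensional subspace $F\subset\mathbb R^{3k}$ satisfies $\min_{f\in F}\|x+f\|_\infty\le C\|x\|/\sqrt k$ for all $x\in\mathbb R^{3k}$.*

**Lemma B.4 (Maurey).** *Each point in the convex hull of $S\subset\mathbb B(0,R)$ is within $R/\sqrt q$ of an average of $q$ elements of $S$, with repetitions allowed.*

*Proof.* Draw $q$ independent elements of $S$ with the given mean. Their average has mean squared error at most $R^2/q$. ∎

## C Polytope code: Approximation error analysis

Fix $\mathbf A\in\mathcal A$. Choose $\mathbf V\in\mathbb R^{d\times k}$ with orthonormal columns whose span contains the rows of $\mathbf A$. Set $\mathbf X=\sqrt{k/d}\,\mathbf{AV}$ and $\mathbf Y=\sqrt{d/k}\,\mathbf V$. Then $\mathbf A=\mathbf{XY}^\top$, and the rows satisfy $\|x_i\|\le\sqrt k$ and $\|y_j\|\le\sqrt\rho$.

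Put $\beta=1/(2\sqrt\rho)$. Call a symmetric convex body $P$ *adapted* if, for $x$ uniform in $P$,
$$\Pr(|\langle x,y_j\rangle|>1)\le\beta\quad\text{for every }j.$$

**Lemma C.1 (Finding an adapted body).** *With probability at least $2^{-CkN}$, the body $P_s$ in Alg. 1 is adapted and $x_i\in2P_s$ for all $i$.*

*Proof.* Let $Z=\{z:\|\mathbf Xz\|_\infty\le1,\ \|z\|_\infty\le k^{-1/2}\}\subset\mathbb B(0,1)$. Call step $a$ *successful* if $g_a\in y_j+Z$ for some $j$ and
$$\operatorname{vol}P_a\le(1-\beta/2)\operatorname{vol}P_{a-1}.$$
A successful step has $|\langle x_i,g_a\rangle|\le2$ for all $i$. So if the first $a$ steps succeed, every $x_i$ lies in $2P_a$.

**Probability of success:** Suppose $P_{a-1}$ is not adapted, as witnessed by $y_j$. Since
$$\max_\pm|\langle x,y_j\pm z\rangle|\ge|\langle x,y_j\rangle|,$$
at least one of $y_j\pm z$ is a successful choice for each $z\in Z$. Both lie in $\mathbb B(0,2\sqrt\rho)$. Lemma B.1 gives $\operatorname{vol}Z\ge2^k(n+k)^{-k/2}$, and $n+k\le2\rho k$. The conditional probability of success is therefore at least
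$$\frac{\operatorname{vol}Z}{2\operatorname{vol}\mathbb B(0,2\sqrt\rho)}\ge\tfrac12(4\pi e\rho^2)^{-k/2}\ge(12\rho)^{-k}.$$

**Number of steps:** Suppose the first $a$ steps succeed. As $[-1,1]^k\subset P_0$, Lemma B.1 gives
$$2^k(1+4\rho a/k)^{-k/2}\le\operatorname{vol}P_a\le e^{-a\beta/2}(2\pi e)^{k/2}.$$
For $u=a/(k\sqrt\rho)$, this implies $u\le3\ln\rho+2\ln(5+20u)$. Hence $a\le s_0:=\lceil Ck\sqrt\rho\ln(2\rho)\rceil$.

It follows that, with probability at least $(12\rho)^{-ks_0}$, an adapted body is reached through at most $s_0$ steps, all successful. The independent variable $s$ selects this body with probability at least $2^{-s_0-1}$. Finally,
$$ks_0\log_2(12\rho)+s_0+1\le Ck^2\sqrt\rho\,\ln^2(2\rho)\le Ck^2\rho=CkN.\qquad∎$$

**Lemma C.2 (Volume of permitted errors).** *If $P$ is adapted, then $Q=P\cap\{x:\|\mathbf Yx\|_\infty\le1\}$ satisfies $\operatorname{vol}Q\ge32^{-k}\operatorname{vol}P$.*

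*Proof.* Let $x$ be uniform in $P$. For $y_j\ne0$, the variable $\langle x,y_j\rangle$ has an even log-concave density. The tail function of its absolute value is thus log-concave and equals $1$ at $0$, so
$$\Pr(|\langle x,y_j\rangle|\ge t)\le\beta^t\qquad(t\ge1).$$
Let $I_j$ be $\langle x,y_j\rangle/4$ rounded towards zero. Then $\mathbb E|I_j|\le2\beta^4$. Gibbs' inequality, with reference probabilities proportional to $\beta^{2|a|}$ on $a\in\mathbb Z$, bounds the entropy of $I_j$ in nats by
$$\ln\frac{1+\beta^2}{1-\beta^2}+2\beta^4\ln\beta^{-2}\le5\beta^2.$$
So $(I_1,\dots,I_d)$ has entropy at most $5k/4$, and takes some value with probability at least $e^{-5k/4}\ge4^{-k}$. Let $S\subset P$ be the corresponding set, and fix $x_0\in S$. Then $(S-x_0)/8\subset Q$. ∎

**Proof of Thm. 3.2.** Let $\delta=\epsilon/4$ and condition on the event of Lemma C.1. Since $x_i+\delta Q\subset3P_s$, each sampled row $\hat x_i$ lands in $x_i+\delta Q$ with probability at least $(\delta/96)^k$.

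If all rows do so, then $\|\widehat{\mathbf X}\mathbf Y^\top-\mathbf A\|_{\max}\le\delta$, and hence $y_j\in2K$. The set $K$ is almost surely bounded because $n\ge k$. Each $\hat y_j$ lands in $y_j+\delta K\subset3K$ with probability $(\delta/3)^k$. Thus, for every $\mathbf A\in\mathcal A$,
$$\Pr\big(\|\widehat{\mathbf X}\widehat{\mathbf Y}^\top-\mathbf A\|_{\max}\le\epsilon/2\big)\ge p:=2^{-CkN}(\epsilon/384)^{k(n+d)}.$$

The law of the output does not depend on $\mathbf A$. A subset of $\mathcal A$ with pairwise distances exceeding $\epsilon$ therefore has at most $1/p$ elements. A maximal such subset is an $\epsilon$-cover, which proves the upper bound.

For the lower bound, $\mathcal A$ contains a coordinate copy of $[-1,1]^{kN}$, whose covering number is at least $\epsilon^{-kN}$ by volume. ∎

## D Dithered factors: Approximation error analysis

The following upper bound combines standard tools.

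**Proposition D.1.** *For every $\mathbf A\in\mathcal A$ and $B\ge1$, there is a quantized factorization with $m=3k$ and $B'=B$ whose root mean square error is at most $C2^{-B}$ and whose max-norm error is at most $C2^{-B}\sqrt\nu$.*

*Proof.* By a random choice, there is an orthogonal decomposition $\mathbb R^{3k}=E\oplus F\oplus G$ into $k$-dimensional spaces with both $F$ and $G$ as in Lemma B.3. Place the vectors of Lemma B.2 in $E$. Choose $a_i\in x_i+F$ and $b_j\in y_j+G$ with all coordinates bounded by $R=Ck^{-1/4}$. Orthogonality gives $\langle a_i,b_j\rangle=A_{ij}$.

Dither all coordinates independently with dynamic range $R$. The error in each entry is a sum of $3k$ independent centered terms, each bounded by $4R^2/(2^B-1)\le C2^{-B}/\sqrt k$. Its variance is at most $C4^{-B}$, and its magnitude is always at most $C2^{-B}\sqrt k$. By Hoeffding's inequality and a union bound, all errors are at most $C2^{-B}\sqrt{\ln N}$ with probability $2/3$. By Markov's inequality, the root mean square bound also holds with probability $2/3$. ∎

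## E The linear part of a bounded low rank error

In Apps. E and F, $k$ exceeds a sufficiently large absolute constant, and $o(1)$ denotes a quantity tending to zero with $k$, uniformly in everything else. Set
$$\epsilon_0=10^{-4},\qquad\eta=k^{-9/20},\qquad\tau_t=100^{t-1}\sqrt{\ln k}.$$
Fix $J\ge1$ with $\tau_J\le k^{1/100}$. Then $J\le\ln k$, $e^{\tau_t^2}\ge k$, and $\sigma:=\sum_{t\le J}\tau_t\le2k^{1/100}$. For a finite set $D$ of unit vectors, let
$$[D]=\eta^{-1}\operatorname{conv}(D\cup-D\cup\{0\}).$$

**Lemma E.1 (Removing popular directions).** *Let $e_1,\dots,e_n\in\mathbb B(0,1)$ and $\theta>0$. There are a set $D$ of at most $4/(\theta\eta^2)$ unit vectors and residuals $w_i$ such that*
$$e_i-w_i\in[D],\qquad\langle e_i,w_i\rangle\ge\|w_i\|^2,$$
*and $\Pr_i(|\langle w_i,z\rangle|>\eta)\le\theta$ for every $z\in\mathbb B(0,1)$.*

*Proof.* Given $D$, put
$$F_i(D)=\min_{c\in\mathbb R^D}\Big\|e_i-\sum_{z\in D}c_zz\Big\|^2+\eta\|c\|_1\in[0,1].$$
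Let $w_i$ be the residual at a minimizer $c$. Then $\|c\|_1\le1/\eta$, which gives the first property. Comparing $c$ with $(1-s)c$ as $s\downarrow0$ gives $2\langle w_i,e_i-w_i\rangle\ge\eta\|c\|_1\ge0$, which gives the second.

Start with $D=\emptyset$. If the third property fails, it fails for some unit vector $z$, and we add $z$ to $D$. Whenever $|\langle w_i,z\rangle|>\eta$, a coefficient $\pm\eta/2$ on $z$ lowers the objective by at least $\eta^2/4$. No $F_i$ increases. So each addition lowers $\mathbb E_iF_i$ by at least $\theta\eta^2/4$, which bounds the number of additions. ∎

**Lemma E.2 (Linear parts are cheap to describe).** *There are families $\mathcal E_1,\dots,\mathcal E_J$ of subsets of $\mathbb R^k$, with $\ln|\mathcal E_t|\le e^{14\tau_t^2}$ and every member of size at most $2^k$, that have the following property.*

*Let $u_1,\dots,u_n:\mathbb R^k\to[-\epsilon_0,\epsilon_0]$ be measurable functions spanning a space of dimension at most $2k^2$, and let $e_i=\mathbb E_y[u_i(y)y]$. Then there are $E_t\in\mathcal E_t$ with*
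$$\sum_{t=1}^J\tau_t\,\mathbb E_i\operatorname{dist}(e_i,E_t)\le3\epsilon_0+o(1).$$

*Proof.* Divide the $u_i$ and $e_i$ by $\epsilon_0$ for now, so that $|u_i|\le1$ and $\|e_i\|\le1$. For each $t$, apply Lemma E.1 with $\theta_t=e^{-11\tau_t^2}$. This gives residuals $w_{i,t}$ and a set $D_t$ with $|D_t|\le e^{12\tau_t^2}$. Define
$$\hat w_{i,t}=\frac{w_{i,t}}{\max\{\|w_{i,t}\|,1/\sigma\}},\qquad v_i=\sum_t\tau_t\hat w_{i,t}.$$
Since $\langle e_i,\hat w_{i,t}\rangle\ge\|w_{i,t}\|-1/\sigma$,
$$\sum_t\tau_t\,\mathbb E_i\|w_{i,t}\|\le1+\mathbb E_i\langle e_i,v_i\rangle.\tag{1}$$

**Test functions:** Let
$$\psi_i(y)=e^{-\|v_i\|^2/2}\sinh\langle v_i,y\rangle,\qquad\chi_i(y)=\psi_i(y)-\langle v_i,y\rangle.$$
The Gaussian moment generating function gives $\mathbb E_y|\psi_i|\le1$ and
$$G_{ii'}:=\mathbb E_y[\chi_i\chi_{i'}]=\sinh\langle v_i,v_{i'}\rangle-\langle v_i,v_{i'}\rangle.$$
Let $\Pi$ be the orthogonal projection of $L_2(\gamma)$ onto the span of the $u_i$. Then
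$$\langle e_i,v_i\rangle=\mathbb E_y[u_i\psi_i]-\mathbb E_y[u_i\chi_i]\le1+\|\Pi\chi_i\|_{L_2}.\tag{2}$$
By Cauchy–Schwarz for the Hilbert–Schmidt inner product,
$$\mathbb E_i\|\Pi\chi_i\|_{L_2}^2=\operatorname{Tr}\big(\Pi\,\mathbb E_i[\chi_i\otimes\chi_i]\big)\le\big(2k^2\,\mathbb E_{i,i'}G_{ii'}^2\big)^{1/2},\tag{3}$$
where $i$ and $i'$ are independent.

**Bounding the Gram matrix:** Call a pair $(t,t')$ *bad* if $|\langle\hat w_{i,t},\hat w_{i',t'}\rangle|>\eta\sigma$. Condition on the index attached to the smaller level and apply Lemma E.1 at the larger one. This shows that the pair is bad with probability at most $\theta_{\max\{t,t'\}}$.

Let $T$ be the largest level occurring in a bad pair, with $T=0$ if there is none. Then $\Pr(T=t)\le2t\theta_t$ for $t\ge1$. The pairs that are not bad contribute at most $\eta\sigma^3\le8k^{-0.42}\le1$ to $|\langle v_i,v_{i'}\rangle|$. If $T\ge1$, the bad pairs contribute at most $(\sum_{t\le T}\tau_t)^2\le4\tau_T^2$.

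We have $|\sinh s-s|\le|s|^3$ for $|s|\le1$, and $|\sinh s-s|\le e^{|s|}$ for all $s$. Therefore
$$\mathbb E_{i,i'}G_{ii'}^2\le8^6k^{-2.52}+\sum_{t\le J}2t\,e^{2-3\tau_t^2}\le8^6k^{-2.52}+2e^2J^2k^{-3}\le\frac1{2k^2}.$$
By (2) and (3), $\mathbb E_i\langle e_i,v_i\rangle\le2$. Substitute this in (1), undo the normalization, and use $\epsilon_0[D_t]\subset[D_t]$ to get
$$\sum_t\tau_t\,\mathbb E_i\operatorname{dist}(e_i,[D_t])\le3\epsilon_0.\tag{4}$$

**Discretization:** Fix a $k^{-2}$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3k^2)^k$, and let $q=\lceil k^{19/20}\rceil$. For each $D\subset\mathcal N$ with $|D|\le e^{12\tau_t^2}$, form the set of all averages of $q$ elements of $\eta^{-1}(D\cup-D\cup\{0\})$. These sets make up $\mathcal E_t$.

Each has at most $(3e^{12\tau_t^2})^q\le e^{26k^{0.97}}\le2^k$ elements, and
$$\ln|\mathcal E_t|\le e^{12\tau_t^2}k\ln(4k^2)\le e^{14\tau_t^2}.$$
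Round $D_t$ to $\mathcal N$ and let $E_t$ be the resulting member of $\mathcal E_t$. By Lemma B.4, every point of $[D_t]$ is within $\eta^{-1}(k^{-2}+q^{-1/2})\le2k^{-1/40}$ of $E_t$. This adds at most $2\sigma k^{-1/40}=o(1)$ to (4). ∎

## F Lower bound for quantized factorizations

Fix $m\le k^2$ and a codebook $\mathcal C\subset\mathbb R^m$ with $\log_2|\mathcal C|\le kJ/4$.

### F.1 Construction of the rows

Take a rooted tree of depth $J$ in which every node at level $t-1$ has $\lceil e^{15\tau_t^2}\rceil$ children. The number $n_t$ of nodes at level $t$ satisfies $e^{15\tau_t^2}\le n_t\le e^{17\tau_t^2}$. For $t\le J+1$ put
$$r_t=\frac1{7J\tau_t},\qquad\text{so that } r_{t+1}=r_t/100.$$
Give each node $v$ at level $t\ge1$ an independent increment $p_v$, uniform in $\mathbb B(0,r_t)$. Let $x_v$ be the sum of the increments on the path to $v$. The rows of $\mathbf X\in\mathbb R^{n_J\times k}$ are the vectors $x_i$ at the leaves, and $\|x_i\|\le1$.

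Let $\Omega_0=\{y:\|\mathbf Xy\|_\infty\le1\}$. For every realization of the increments, a union bound over the events $|\langle p_v,y\rangle|>1/J$ gives
$$\gamma(\Omega_0^c)\le\sum_t2n_te^{-49\tau_t^2/2}\le k^{-2}.\tag{5}$$

We next define a finite family $\mathcal H$ of linear images of the codebook. Fix a $k^{-3}$-net $\mathcal N'$ of $\mathbb B(0,2)$ with at most $(5k^3)^k$ points. Choose linearly independent elements of $\mathcal C$, map each to a point of $\mathcal N'$, and extend linearly to their span $U$. The image of $\mathcal C\cap U$ is a member of $\mathcal H$. This family does not depend on $\mathbf X$. Its members have at most $|\mathcal C|$ points, and
$$\ln|\mathcal H|\le\ln(m+1)+m\big(\ln|\mathcal C|+k\ln(5k^3)\big)\le k^4.$$

For $H\in\mathcal H$, call $h\in H$ *$t$-thin* if
$$|H\cap\mathbb B(h,4r_t)|<2^k\,|H\cap\mathbb B(h,4r_{t+1})|.$$
For a given $h$, the ratios of these two counts for $t=1,\dots,J$ are at least $1$, and their product is at most $|H|\le2^{kJ/4}$. Hence
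$$\text{each }h\in H\text{ fails to be }t\text{-thin for at most }J/4\text{ levels }t.\tag{6}$$

Say that a pair $(H,E)$ *captures* a node $v$ at level $t$ if $\|x_v+a-h\|\le3r_{t+1}$ for some $a\in E$ and some $t$-thin $h\in H$.

**Lemma F.1 (Random increments are not captured).** *The increments can be chosen so that, for every $t\le J$, each pair in $\mathcal H\times\mathcal E_t$ captures fewer than half of the nodes at level $t$.*

*Proof.* We first show that the $t$-thin points in any ball of radius $3r_t/2$ can be covered by $2^k$ balls of radius $8r_{t+1}$. Choose a maximal set of them, $h_1,\dots,h_M$, with pairwise distances exceeding $8r_{t+1}$. The balls $\mathbb B(h_a,4r_{t+1})$ are disjoint, and all lie in $\mathbb B(h_b,4r_t)$ for every $b$. Take the $b$ whose small ball contains the fewest points of $H$. Thinness of $h_b$ gives $M<2^k$.

Now fix $(H,E)$ and condition on the increments at levels $1,\dots,t-1$. If $v$ has parent $w$ and is captured by $a$ and $h$, then $h\in\mathbb B(x_w+a,3r_t/2)$. Since $|E|\le2^k$, capture forces $p_v$ into a fixed union of at most $4^k$ balls of radius $11r_{t+1}$. This has probability at most $(44/100)^k\le2^{-k}$, independently for the different nodes $v$.

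The probability of capturing at least half the nodes is therefore at most $2^{n_t}2^{-kn_t/2}\le e^{-n_t}$. A union bound over all pairs and levels gives failure probability at most
$$\sum_{t\le J}\exp\big(2e^{14\tau_t^2}-e^{15\tau_t^2}\big)\le Je^{-k}<1.\qquad∎$$

Fix such increments from now on.

### F.2 Every left factor fails on some columns

For $\mathbf L\in\mathbb R^{n_J\times m}$ with rows $\ell_i\in\mathcal C$, let
$$\Omega_{\mathbf L}=\{y:\|\mathbf Xy-\mathbf Lr\|_\infty\le\epsilon_0\text{ for some }r\in\mathbb R^m\}.$$

**Lemma F.2.** *Every such $\mathbf L$ satisfies $\gamma(\Omega_{\mathbf L})<1-2k^{-2}$.*

*Proof.* Suppose not. For $y\in\Omega_{\mathbf L}$, let $u(y)$ be the element of least Euclidean norm in
$$(\operatorname{range}\mathbf L-\mathbf Xy)\cap[-\epsilon_0,\epsilon_0]^{n_J}.$$
Set $u(y)=0$ elsewhere. This function is semialgebraic, hence measurable. It takes values in the column space of $[\mathbf L\ \mathbf X]$, so its coordinates $u_i$ span a space of dimension at most $m+k\le2k^2$. Let $e_i$ and $E_t$ be as in Lemma E.2.

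**Linearization:** Put $\boldsymbol\Gamma=\mathbb E_y[yy^\top1_{\Omega_{\mathbf L}}]$. Then $\|\boldsymbol\Gamma\|\le1$, and Cauchy–Schwarz gives
$$\|\mathbf I-\boldsymbol\Gamma\|\le\sqrt{3\gamma(\Omega_{\mathbf L}^c)}\le3/k.$$
Since $u(y)+\mathbf Xy\,1_{\Omega_{\mathbf L}}(y)$ always lies in the range of $\mathbf L$, there is a matrix $\mathbf W$ with
$$\mathbb E_y[u(y)y^\top]+\mathbf X\boldsymbol\Gamma=\mathbf{LW}.$$
Thus $\mathbf W^\top\ell_i=e_i+\boldsymbol\Gamma x_i$. This vector lies in $\mathbb B(0,2)$ and is within $3/k$ of $x_i+e_i$.

**Passing to $\mathcal H$:** Among the rows $\ell_i$, choose a basis of their span of maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Round the images of the basis vectors under $\mathbf W^\top$ to $\mathcal N'$. This defines $H\in\mathcal H$ and points $h_i\in H$ with
$$\|h_i-x_i-e_i\|\le3/k+mk^{-3}\le4/k.$$
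Lemma E.2 now gives
$$\sum_t\tau_t\,\mathbb E_i\operatorname{dist}(h_i-x_i,E_t)\le3\epsilon_0+o(1)\le\frac1{2800}.$$
As $1/r_{t+1}=700J\tau_t$, Markov's inequality yields
$$\sum_t\Pr_i\big(\operatorname{dist}(h_i-x_i,E_t)>r_{t+1}\big)\le J/4.\tag{7}$$

**Contradiction:** By (6) and (7), there is a level $t$ at which at least half of the leaves $i$ have both a $t$-thin point $h_i$ and $\operatorname{dist}(h_i-x_i,E_t)\le r_{t+1}$. The level-$t$ ancestor $v$ of such a leaf satisfies $\|x_i-x_v\|\le2r_{t+1}$, so $(H,E_t)$ captures $v$. All nodes at level $t$ have equally many leaves below them. Hence at least half of these nodes are captured, contradicting Lemma F.1. ∎

**Theorem F.3 (Lower bound for arbitrary codebooks).** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $N\ge k^{\ln k}$ and $m\le k^2$, and let $\mathcal C\subset\mathbb R^m$ satisfy*
$$\log_2|\mathcal C|\le10^{-4}\,k\log_2\nu.$$
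*Then some $\mathbf A\in[-1,1]^{N\times N}$ of rank at most $k$ satisfies $\|\mathbf A-\mathbf{LR}\|_{\max}>10^{-4}$ for every $\mathbf L$ with rows in $\mathcal C$ and every $\mathbf R\in\mathbb R^{m\times N}$.*

*Proof.* Let $J$ be the largest integer with
$$\tau_J^2\le M:=\min\{k^{1/50},(\ln N)/21\}.$$
Since $\ln k\le\sqrt{\ln N}$ and $k$ is large, $M/\ln k\ge\nu^{1/100}$. Thus $J\ge1$ and $10^{4J}>\nu^{1/100}$, which gives $J/4\ge10^{-4}\log_2\nu$. The construction above therefore applies to $\mathcal C$.

By (5) and Lemma F.2, $\gamma(\Omega_0\setminus\Omega_{\mathbf L})\ge k^{-2}$ for each of the $|\mathcal C|^{n_J}\le e^{n_Jk\ln k}$ possible left factors. Draw $k^4n_J$ independent Gaussian vectors. They all miss a given set $\Omega_0\setminus\Omega_{\mathbf L}$ with probability at most $e^{-k^2n_J}$, so some draw meets every one of these sets.

Keep the drawn vectors that lie in $\Omega_0$ as the rows of $\mathbf Y$. Then $\mathbf{XY}^\top$ has entries in $[-1,1]$ and rank at most $k$, and every $\mathbf L$ fails on one of its columns. Both its dimensions are at most $k^4n_J\le e^{21\tau_J^2}\le N$. Padding with zeros gives $\mathbf A$. ∎

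### F.3 Proof of Thm. 3.3

The upper bound is Prop. D.1 with $B=\lceil\log_2(C\sqrt\nu/\epsilon)\rceil$. For the lower bound, suppose every $\mathbf A\in\mathcal A$ has an $\epsilon$-accurate quantized factorization with $m(B+B')\le b$, where $b$ is an integer.

**The term $\log\nu$:** Absorb the dynamic range of $\mathbf L$ into $\mathbf R$ and pad the inner dimension with zeros. Over all choices of $(m,B)$, the rows of $\mathbf L$ then lie in one codebook in $\mathbb R^b$ of size at most $b^22^b\le2^{3b}$. If $k\ge k_0$ and $b\le k^2$, Thm. F.3 gives $3b>10^{-4}k\log_2\nu$. If $b>k^2$, this inequality is immediate.

**The term $\log(1/\epsilon)$:** Up to a positive scalar, there are at most $b^32^{Nb}\le2^{2Nb}$ products $\mathbf{LR}$. Those in use have max-norm at most $2$. Rounding that norm to a multiple of $\epsilon$ gives a $2\epsilon$-cover of $\mathcal A$ with at most $(3/\epsilon)2^{2Nb}$ elements. By Thm. 3.2,
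$$2Nb+\log_2(3/\epsilon)\ge kN\log_2\frac1{2\epsilon},$$
so $b=\Omega(k\log(1/\epsilon))$.

For $k<k_0$, the term $\log\nu$ is bounded and the second estimate suffices. In all cases, $Nb=\Omega(kN\log(\nu/\epsilon))$. ∎

## G Limitations and further discussions

**Size of the effect:** The overhead is at most of order $\log\log N$ bits per parameter, and we have not optimized the constants in the lower bound. The result is an asymptotic limit of the format. It does not predict a large loss at the matrix sizes used in [1].

**Range of dimensions:** Thm. 3.2 and Prop. D.1 hold for all dimensions, but the matching lower bound assumes $N\ge k^{\ln k}$. We do not know whether a dimension term is necessary when $N$ is polynomial in $k$.

**Computation:** The polytope code uses exhaustive search. Whether its budget can be attained by a polynomial-time encoder and decoder remains open.
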